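# Self-Consistent Monotonicity of Generalized Row Sums via a Maximum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** A theorem of Chebotarev and Shamis states that the generalized row sum method for incomplete skew-symmetric paired comparisons satisfies Self-Consistency whenever its parameter is positive, and Self-Consistent Monotonicity whenever the parameter is also reasonable. We derive this theorem from one identity and one chain of inequalities, quoting no earlier property of the method. The argument also determines the reasonable positive parameters. It covers the strict part of the axiom at the largest of them, where a win can contribute nothing to the winner's score.

**Keywords:** Incomplete paired comparisons, ranking, generalized row sum, Self-Consistent Monotonicity, maximum principle

## 1 Introduction

We consider the ranking of alternatives when only some pairs of them have been compared. Chebotarev and Shamis (1997, 2006) proposed an axiom for this problem, *Self-Consistent Monotonicity*, and tested a number of methods against it. We refer to the 2006 version of their paper as [CS]. Its central positive result, Theorem 8, says that the axiom is satisfied by the generalized row sum method of Chebotarev (1989, 1994) with a positive reasonable parameter. This is the theorem we reprove.

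The known route to it has several parts. Solvability of the defining equations and the range of reasonable parameters come from the earlier theory of the method. The nonstrict half of the axiom is proved in [CS] by subtracting two equations, and the strict half is left to analogy. Chebotarev and Shamis (1999, Theorem 12) turn the subtraction into a general sufficient condition; see also Chebotarev and Shamis (1998, Theorem 5) for Self-Consistency. To yield the strict half, the subtraction needs every extra win to make a strictly positive contribution. Reasonableness guarantees only a nonnegative one.

We keep the idea of comparing two equations, which belongs to Chebotarev and Shamis, and write the comparison as a single chain of inequalities. The simplification lies in the rest. The bound on the scores, the range of the parameter, and the strict half of the axiom all come from one identity. At a score of largest absolute value, the terms of this identity are controlled by their signs alone.

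## 2 A small example and the purpose of this note

Suppose that a single judge prefers $X_1$ to $X_2$ and $X_3$, and prefers $X_2$ to $X_3$. Code a win by $r=1$ and a loss by $r=-1$. The largest reasonable parameter for three alternatives and one judge is $\varepsilon=1$. With this value, a result $r$ against $X_k$ contributes $4r+x_k-x_i$ to the score $x_i$, and the scores are $(2,0,-2)$.

The win of $X_1$ over $X_3$ thus contributes $4-2-2=0$. Yet the axiom requires an extra win to break a tie between otherwise equal alternatives. The same difficulty arises at the largest reasonable parameter for any three or more alternatives, and this is the value adopted, for instance, by González-Díaz, Hendrickx and Lohmann (2014). We shall see that a maximal win can be worthless only for an alternative that is tied with no other.

The purpose of this note is:

- to prove Theorem 8 of [CS] in full from the definitions (Section 6);
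- to record, as a complement, a common short proof of the negative Theorems 5–7 of [CS] (Section 7).

The proofs are collected in the Appendix.

## 3 Notation

There are $n\ge2$ alternatives $X_1,\dots,X_n$ and $m\ge1$ individuals. If individual $p$ compares $X_i$ with $X_k$, $k\ne i$, the *outcome* for $X_i$ is a pair $(r_{ik}^p,r_{ki}^p)$ of numbers in $[r_{\min},r_{\max}]$, where $r_{\min}<r_{\max}$. Otherwise both numbers are undefined. These data form an *array*. The outcome $(r_{\max},r_{\min})$ is a *maximal win*, and $(r_{\min},r_{\max})$ is a *maximal loss*. As in [CS], these two outcomes are assumed admissible.

Fix $i$. Among the $m(n-1)$ pairs $(k,p)$ with $k\ne i$, let $\mathcal R_i$ consist of those for which $r_{ik}^p$ is defined, and let $\mathcal M_i$ consist of the missing ones. We identify the elements of $\mathcal R_i$ with the outcomes of $X_i$.

An *aggregating operator* assigns to each array a nonempty set of weak orders on the alternatives, called *optimal*. For a weak order $\rho$, the symbols $\succeq_\rho$ and $\succ_\rho$ mean "not worse than" and "better than".

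## 4 Generalized row sums

As in [CS], the method is defined on *skew-symmetric* arrays, for which $r_{ki}^p=-r_{ik}^p$ and $r_{\min}=-r_{\max}$. Given $\varepsilon>0$, the *generalized row sums* $x_1,\dots,x_n$ solve the system

$$
x_i=\sum_{(k,p)\in\mathcal R_i} f_{ik}^p,\qquad
f_{ik}^p=(1+\varepsilon mn)\,r_{ik}^p+\varepsilon(x_k-x_i),\qquad i=1,\dots,n. \tag{1}
$$

The only optimal order is given by $X_i\succeq_\rho X_j\iff x_i\ge x_j$.

The number $f_{ik}^p$ is the *contribution* of the corresponding outcome. The parameter $\varepsilon$ is *reasonable* for $n$ and $m$ if, in every skew-symmetric array of this size, maximal wins have nonnegative contributions and maximal losses have nonpositive ones.

## 5 The two axioms

Fix a weak order $\rho$. An outcome $(k,p)\in\mathcal R_i$ is *not weaker* than an outcome $(\ell,q)\in\mathcal R_j$ if

$$
r_{ik}^p\ge r_{j\ell}^q,\qquad r_{ki}^p\le r_{\ell j}^q,\qquad X_k\succeq_\rho X_\ell .
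$$

It is *stronger* if, in addition, one of these three relations is strict.

**Self-Consistent Monotonicity (SCM).** Let $\rho$ be any optimal order. Suppose that $\mathcal R_i=\mathcal R_i'\sqcup\mathcal R_i''$ and $\mathcal R_j=\mathcal R_j'\sqcup\mathcal R_j''$, with empty parts allowed, where

- $\mathcal R_i''$ contains only maximal wins and $\mathcal R_j''$ only maximal losses;
- there is a bijection from $\mathcal R_i'$ onto $\mathcal R_j'$ under which each outcome is not weaker than its image.

Then $X_i\succeq_\rho X_j$. Moreover, $X_i\succ_\rho X_j$ if some outcome is stronger than its image, or if at least one of $\mathcal R_i''$, $\mathcal R_j''$ is nonempty.

**Self-Consistency** is the same requirement restricted to the case $\mathcal R_i''=\mathcal R_j''=\emptyset$.

## 6 When generalized row sums obey the axioms

**Theorem 1** (Chebotarev and Shamis; part (c) is due to Chebotarev): *Let $n\ge2$, $m\ge1$, and $\varepsilon>0$. System (1) has a unique solution for every skew-symmetric array. On these arrays:*

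*(a) the generalized row sum method satisfies Self-Consistency;*

*(b) it satisfies SCM if $\varepsilon$ is reasonable;*

*(c) $\varepsilon$ is reasonable if and only if $\varepsilon m(n-2)\le1$.*

Parts (a) and (b) make up Theorem 8 of [CS], and part (c) is Proposition 5.1 of Chebotarev (1994).

The proof uses one lemma, which bounds the rescaled scores and shows that tied alternatives cannot reach the bound. Its closest predecessor is Property 13 of Chebotarev (1994): for reasonable $\varepsilon$ and $r_{\max}=1$, one has $|x_i|\le m(n-1)$. We cite these two results of 1994 from their accounts in [CS] and Csató (2015), and we use neither. Expressing the scores through the missing comparisons is an idea that goes back to Chebotarev's construction of the method. Inspecting an extreme coordinate is the standard discrete maximum principle.

## 7 Why do the discrete methods fail?

For a weak order $\rho$, let $\rho i$ be the number of alternatives worse than $X_i$ minus the number of those better than $X_i$. Call an operator *difference-based* if, for every array, two weak orders with the same values of $\rho i-\rho k$ on all compared pairs are either both optimal or both not optimal.

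Every objective function in Sections 4 and 9 of [CS] depends on $\rho$ through these differences only. Optimizing any of them over weak orders therefore gives a difference-based operator. An example is the $\beta$-Least-Squares method, which minimizes $\sum(r_{ik}^p-\beta(\rho i-\rho k))^2$ over weak orders, the sum running over the defined entries. The operators in Theorem 5 of [CS] see only the signs of the differences, so they are difference-based too.

**Theorem 2** (Differences do not enforce ties): *For $n\ge2$, every difference-based operator violates Self-Consistency, and hence SCM, on the array with no comparisons. For $n\ge4$, it also does so on an array with exactly one comparison.*

This implies Theorems 5–7 and Corollary 1 of [CS] as they are stated. Its first assertion extends the observation about uncompared alternatives that [CS] applies to operators producing only linear orders. Both arrays are degenerate, since they contain uncompared alternatives. Theorem 2 therefore says nothing about connected comparison graphs, for which the examples in [CS] keep their value.

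## 8 Conclusion

For positive reasonable parameters, the generalized row sums can be rescaled to lie in $[-1,1]$, with tied alternatives strictly inside. On this scale a maximal win of $X_i$ over $X_k$ is worth 2 minus the lead of $X_i$ over $X_k$. Its contribution is thus never negative, and it is positive whenever $X_i$ is tied with another alternative. Together with the corresponding fact for losses, this is all that the passage from Self-Consistency to SCM requires.

## Appendix: Proofs

**Proof of Theorem 1:** Put

$$
\lambda=1/\varepsilon,\qquad \kappa=\tfrac12(1+\varepsilon mn)\,r_{\max},\qquad a_{ik}^p=r_{ik}^p/r_{\max}\in[-1,1],\qquad z_i=\varepsilon x_i/\kappa .
$$

The $z_i$ are ordered as the $x_i$ are, $f_{ik}^p=\kappa(2a_{ik}^p+z_k-z_i)$, and (1) becomes

$$
\lambda z_i=\sum_{\mathcal R_i}(2a_{ik}^p+z_k-z_i). \tag{A1}
$$

Here and below, a sum over a set runs over its pairs $(k,p)$. In the homogeneous system, the right-hand side is nonpositive at a largest coordinate and nonnegative at a smallest one, which forces $z=0$. Hence (A1) has a unique solution.

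Summing (A1) over $i$ gives $\sum_i z_i=0$, because each comparison yields two opposite terms. Therefore $\sum_{\mathcal R_i\cup\mathcal M_i}(z_i+z_k)=m(n-2)z_i$. Adding this equality to (A1), we obtain the identity

$$
\bigl(\lambda-m(n-2)\bigr)z_i+2\sum_{\mathcal R_i}(z_i-a_{ik}^p)+\sum_{\mathcal M_i}(z_i+z_k)=0. \tag{A2}
$$

**Lemma 1** (Tied alternatives do not reach the bound): *If $\lambda\ge m(n-2)$, then $|z_i|\le1$ for all $i$, and $|z_i|<1$ whenever $z_i=z_j$ for some $j\ne i$.*

**Proof of Lemma 1:** We may assume that $M=\max_k|z_k|\ge1$. Take any $i$ with $|z_i|=M$. Each term of (A2) is zero or has the sign of $z_i$, so all of them vanish:

$$
a_{ik}^p=z_i\ \text{ on }\mathcal R_i,\qquad z_k=-z_i\ \text{ on }\mathcal M_i .
$$

Since $z_i\neq0$, (A1) shows that $\mathcal R_i\ne\emptyset$, and so $M=1$. If $z_j=z_i$ with $j\ne i$, then $(j,1)\notin\mathcal M_i$, whence $a_{ij}^1=z_i$. In the same way $a_{ji}^1=z_j=z_i$, contrary to skew-symmetry. The lemma is proved.

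*Part (c).* If $\lambda\ge m(n-2)$, then $|z_k-z_i|\le2$ by Lemma 1, so $\varepsilon$ is reasonable. Conversely, let every individual give $X_i$ a maximal win over $X_k$ whenever $i<k$. Then (A2) yields $z_1=-z_n=2m(n-1)/(\lambda+mn)$. The contribution $f_{1n}^1=2\kappa(1-z_1)$ is nonnegative only if $\lambda\ge m(n-2)$.

*Parts (a) and (b).* Let $X_i$ and $X_j$ satisfy the hypothesis of the axiom, and put $d=|\mathcal R_i'|=|\mathcal R_j'|$. Then

$$
(\lambda+d)z_i\ \ge\ \sum_{(k,p)\in\mathcal R_i'}(2a_{ik}^p+z_k)\ \ge\ \sum_{(\ell,q)\in\mathcal R_j'}(2a_{j\ell}^q+z_\ell)\ \ge\ (\lambda+d)z_j. \tag{A3}
$$

The middle inequality holds term by term, and it is strict if some outcome is stronger than its image. The outer inequalities come from (A1) by dropping the terms $2+z_k-z_i$ of $\mathcal R_i''$ and the terms $-2+z_\ell-z_j$ of $\mathcal R_j''$. In (a) there is nothing to drop, so (a) is proved. In (b) the former terms are nonnegative and the latter nonpositive, since $\varepsilon$ is reasonable.

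It remains to exclude $z_i=z_j$ in (b) when some term has been dropped. In that case the results of $X_i$ have a greater sum than those of $X_j$, so $i\ne j$. By (c), Lemma 1 applies, and $z_i=z_j$ would give $|z_i|=|z_j|<1$. Every dropped term would then be nonzero, and (A3) would give $z_i>z_j$, a contradiction. ∎

**Proof of Theorem 2:** Self-Consistency, applied in both directions with the empty bijection, requires any two uncompared alternatives to be tied in every optimal order. On the array with no comparisons, a difference-based operator makes all weak orders optimal. This proves the first assertion.

Now let $n\ge4$, let the only comparison be a maximal win of $X_1$ over $X_2$, and let $\rho$ be optimal. We may assume that $X_3$ and $X_4$ belong to one class $B$ of tied alternatives, since otherwise the axiom already fails. If $B$ contains exactly one of $X_1,X_2$, move $X_3$ into the class of the other. If not, make $X_3$ a separate class immediately above the rest of $B$. In the sum

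$$
\rho1-\rho2=\sum_{k=1}^n\bigl(\operatorname{sign}(\rho1-\rho k)-\operatorname{sign}(\rho2-\rho k)\bigr),
$$

only the term $k=3$ could be affected by the move.

- If $B$ contains exactly one of $X_1,X_2$, this term equals $\operatorname{sign}(\rho1-\rho2)$ before and after.
- If $B$ contains both, it equals zero before and after.
- If $B$ contains neither, both of its signs are unchanged.

The new order is therefore optimal, although it does not tie $X_3$ with $X_4$. ∎
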